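\documentclass{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp worst-case element counts for hyperreduced models that preserve the Hessian of an augmented Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present matching worst-case bounds on the number of elements that a nonnegative empirical quadrature rule must retain to preserve the Hessian of an augmented Lagrangian at a trust-region center. We consider a given reduced basis of size $n$, $d$ design parameters, $m\le d/2$ side constraints, and a penalty $\tau\ge1$. We assume uniform bounds on elementwise continuity, stability of the state equation, and positivity of the Hessian. A relative condition number of two then takes $\Theta(d\min\{m,\tau\}+n\min\{m,\sqrt\tau\})$ elements in the worst case, however the weights are trained. We also determine the count for every tighter accuracy. For $1\ll m\ll n+d$, the worst case over all penalties is $(1+o(1))\,m(n+d)$, which is the number of constraint-derivative rows in the training problem of Wen and Zahr. The choice of these rows can be improved. On a convex quadratic problem with two parameters, their method with a fixed sensitivity tolerance and exact subproblem solves takes $\Omega(\tau)$ iterations, whereas equally many dual-weighted rows give a bound independent of $\tau$.
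\end{abstract}
\maketitle

\section{Introduction}
Design problems governed by partial differential equations (PDEs) usually restrict outputs such as lift, drag, or stress. An augmented Lagrangian (AL) method moves these side constraints into the objective through multipliers and a quadratic penalty. The resulting subproblems need many PDE solves, and they become ill conditioned as the penalty parameter $\tau$ grows.

Projection-based reduced-order models (ROMs) make the solves cheaper, provided the assembly over the mesh is also reduced. The empirical quadrature procedure (EQP) \cite{YP,Y20}, energy-conserving sampling and weighting \cite{ECSW}, and empirical cubature \cite{ECM} do this by retaining a few elements with nonnegative weights. Wen and Zahr train such rules on-the-fly in a trust-region method \cite{WZ23}, and in \cite{WZ} they extend this approach to AL subproblems. With a basis of size $n$ and $d$ design parameters, each of the $m$ side constraints adds $n+d$ derivative rows to their training problem. They observe similar element usage with one and two constraints, and smaller speedups when larger penalties are needed. Their theory controls the gradient of the model for fixed $\tau$. It does not address the Hessian, which governs the quality of the steps. We ask how many elements any rule needs to preserve that Hessian.

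Carath\'eodory's theorem bounds the size of a rule by the number of training rows, but it does not say which rows are needed. Sharper results come from spectral sparsification. A sum of rank-one positive semidefinite matrices of order $d$ is approximated to relative error $\eps$ by $O(d/\eps^2)$ reweighted terms \cite{BSS}. Lower bounds of this type appear in \cite{BSS,ST,Bartel}. Discrepancy methods \cite{RR} allow general semidefinite terms and exact linear side conditions \cite{JRT,LWZ}. Effective resistances can be preserved with a size proportional to $1/\eps$, up to lower-order factors \cite{DKW,Chu,LWZ}. Applied to our problem as a black box, spectral sparsification gives $O((n+d)\tau/\eps^2)$ elements. To our knowledge, no lower bound in terms of the side constraints or the penalty was known.

This work makes three contributions. The first two concern a given basis, $m\le d/2$, $\tau\ge1$, and problems with uniform continuity, stability, and curvature bounds (Assumption~\ref{as}). First, we determine up to constants the worst-case number of elements needed for a relative condition number $1+\eps$, for all $0<\eps\le1$ (Theorem~\ref{th:main}). For $\eps=1$ it is
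\[
d\min\{m,\tau\}+n\min\{m,\sqrt\tau\}.
\]
The count is thus independent of the number of side constraints when $\tau\le m$ and proportional to it when $\tau\ge m^2$. The lower bound holds for all nonnegative weights, including those found by nonlinear training. Second, we show that the worst case over all penalties is $(1+o(1))\,m(n+d)$ when $1\ll m\ll n+d$ (Theorem~\ref{th:unif}). The price of $n+d$ per side constraint is therefore unavoidable for such Hessian accuracy, with leading constant one. Third, we construct a problem on which the method of \cite{WZ}, with a fixed sensitivity tolerance and exact subproblem solves, takes $\Omega(\tau)$ iterations although its gradients are exact. Weighting its derivative rows with reduced adjoints removes this growth (Theorem~\ref{th:iter}).

The paper proceeds as follows. Section~\ref{s:form} sets up the AL subproblem. Section~\ref{s:hyp} describes the hyperreduced models, their training, and an exact error representation. Section~\ref{s:count} states the element counts and constructs the hard examples. Section~\ref{s:ex} gives the iteration bound. The longer proofs are in the appendices.

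\section{Problem formulation}\label{s:form}
In this section, we introduce the reduced equations (Section~\ref{s:gov}) and the class of AL subproblems (Section~\ref{s:opt}). Throughout, $|\cdot|$ is the Euclidean norm, $\norm{\cdot}$ is the spectral norm, and
\[
n\ge1,\qquad 1\le m\le d/2,\qquad \tau\ge1,\qquad 0<\eps\le1 .
\]

\subsection{Governing equations}\label{s:gov}
Consider a high-dimensional model (HDM) assembled from finitely many elements $e$, and its Galerkin projection onto a given basis. In terms of the reduced state $y\in\R^n$ and the design $\mu\in\R^d$, the residual, objective, and side constraints are
\[
r=\sum_e r_e(y,\mu)\in\R^n,\qquad j=\sum_e j_e(y,\mu)\in\R,\qquad c=\sum_e c_e(y,\mu)\in\R^m ,
\]
with twice continuously differentiable terms. We fix a center $\mu_0$ and a state $y_0$ such that $r(y_0,\mu_0)=0$ and $A=\partial_y r(y_0,\mu_0)$ is invertible. This defines a solution $y(\mu)$ near $\mu_0$.

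\subsection{Optimization formulation}\label{s:opt}
For a multiplier estimate $\theta\in\R^m$, the AL subproblem minimizes
\begin{equation}\label{e:f}
f(\mu)=\Big(j-\theta^Tc+\frac\tau2|c|^2\Big)(y(\mu),\mu)
\end{equation}
over a box. We write $H=\nabla^2f(\mu_0)$. The penalty is not a sum over elements, so we work with the element Lagrangians
\[
\Lc_e(w)=j_e(y,\mu)-z^Tr_e(y,\mu)-\sigma^Tc_e(y,\mu),\qquad w=(y,z,\mu,\sigma)\in\R^D,\quad D=2n+d+m .
\]
Let $\sigma_0=\theta-\tau c$ and $z_0=A^{-T}(\partial_yj-\sigma_0^T\partial_yc)^T$, evaluated at $(y_0,\mu_0)$. Thus $z_0$ is the reduced adjoint of \eqref{e:f}. Set $w_0=(y_0,z_0,\mu_0,\sigma_0)$, $M_e=\nabla^2\Lc_e(w_0)$, and $M=\sum_eM_e$.

\begin{assume}\label{as}
For a constant $\Lambda\ge1$:
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item There are symmetric matrices $P_e$ with $-P_e\preceq M_e\preceq P_e$ and $\sum_eP_e\preceq\Lambda I$.
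\item $\norm{A^{-1}}\le\Lambda$.
\item $H\succeq\Lambda^{-1}I$.
\end{enumerate}
\end{assume}

\begin{remark}
Condition (A1) is the algebraic form of an elementwise continuity estimate. The operator $A$ may be nonsymmetric, and the elements may be nonconvex and of very different sizes. Every problem with $H\succ0$ satisfies Assumption~\ref{as} for some $\Lambda$. Our constants depend on $\Lambda$, but not on the number of elements.
\end{remark}

\section{Hyperreduction}\label{s:hyp}
In this section, we define the quantity to be bounded (Section~\ref{s:rule}), state the training conditions (Section~\ref{s:train}), and derive the tools for the upper bounds (Section~\ref{s:err}).

\subsection{Formulation}\label{s:rule}
A \emph{rule} is a weight vector $\rho\ge0$. It retains the elements with $\rho_e>0$. We write $r_\rho=\sum_e\rho_er_e$, and likewise $j_\rho$, $c_\rho$, $\Lc_\rho$, $M_\rho$. A rule is \emph{admissible} if $r_\rho(\cdot,\mu_0)$ has a zero with invertible Jacobian. We fix such a zero, taking $y_0$ whenever it qualifies; in all our examples it is unique. It defines a local solution $y_\rho(\mu)$. The hyperreduced AL function $f_\rho$ is \eqref{e:f} with $j_\rho,c_\rho,y_\rho$ in place of $j,c,y$, as in \cite{WZ}.

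Let $H_\rho=\nabla^2f_\rho(\mu_0)$. The \emph{relative condition number} of a rule is
\[
\kappa(\rho)=\lambda_{\max}(H^{-1}H_\rho)\,/\,\lambda_{\min}(H^{-1}H_\rho)
\]
if $\rho$ is admissible and $H_\rho\succ0$, and $\kappa(\rho)=\infty$ otherwise. We define $s_\Lambda(n,d,m,\tau,\eps)$ as the least $s$ such that every problem satisfying Assumption~\ref{as} has a rule with at most $s$ elements and $\kappa(\rho)\le1+\eps$.

\begin{remark}
Suppose $f$ is quadratic, the rule is fixed, and one performs exact line searches along $-H_\rho^{-1}\nabla f$. From the worst starting point, the error in the $H$-norm contracts by $(\kappa-1)/(\kappa+1)$ per step \cite[Section 3.3]{NW}. So $s_\Lambda$ is the number of elements needed to guarantee the factor $\eps/(2+\eps)$.
\end{remark}

\subsection{Training}\label{s:train}
The linear program of \cite{WZ} minimizes $\sum_e\rho_e$. At the center, it bounds the maximum norm of the difference between the weighted and unweighted sums of
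\begin{center}
\begin{tabular}{llll}
\texttt{rp}: & $r_e$, & \texttt{dv}: & the element volumes,\\
\texttt{lra}, \texttt{lga}: & $\partial_y$ and $\partial_\mu$ of $j_e-\theta^Tc_e-z_0^Tr_e$, & \texttt{lq}: & $j_e-\theta^Tc_e$,\\
\texttt{c}, \texttt{dcy}, $\mathtt{dc}\mu$: & $c_e$, $\partial_yc_e$, $\partial_\mu c_e$, & \texttt{rs}: & $\partial_yr_e\,\partial_\mu y+\partial_\mu r_e$.
\end{tabular}
\end{center}
The convergence theory in \cite{WZ} places upper bounds on the six tolerances on the left. The three on the right are arbitrary positive constants.

We use two other groups of conditions. The first consists of the $D+1$ linear equations
\begin{equation}\label{e:first}
\sum_e(\rho_e-1)\Lc_e(w_0)=0,\qquad\sum_e(\rho_e-1)\nabla\Lc_e(w_0)=0 .
\end{equation}
The second uses the reduced constraint adjoints $Z=A^{-T}(\partial_yc)^T\in\R^{n\times m}$:
\begin{equation}\label{e:dual}
\sum_e(\rho_e-1)\big(\partial_{(y,\mu)}c_e-Z^T\partial_{(y,\mu)}r_e\big)=0\quad\text{at }(y_0,\mu_0).
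\end{equation}
These $m(n+d)$ rows are as many as \texttt{dcy} and $\mathtt{dc}\mu$ together, and they need no further HDM solve. Weighting residuals by adjoints is a classical device \cite{PG}, used with EQP in \cite{Y20}.

\subsection{Error estimation}\label{s:err}
Split $w=(v,\xi)$ with $v=(y,z)$ and $\xi=(\mu,\sigma)$. With $W=M_{yy}$,
\begin{equation}\label{e:inv}
M_{vv}=\begin{bmatrix}W&-A^T\\-A&0\end{bmatrix},\qquad
M_{vv}^{-1}=-\begin{bmatrix}0&A^{-1}\\A^{-T}&A^{-T}WA^{-1}\end{bmatrix}.
\end{equation}
We define
\[
T=\begin{bmatrix}-M_{vv}^{-1}M_{v\xi}\\I\end{bmatrix}=[\,T_1\ \ T_2\,],\qquad E=M_\rho-M,\qquad R=(ET)_v=[\,R_1\ \ R_2\,].
\]
The indices $1$ and $2$ denote the $d$ columns of $\mu$ and the $m$ columns of $\sigma$, and $(\cdot)_v$ selects the $2n$ rows of $v$. Let $S_\rho$ be the Schur complement of the $vv$ block in $M_\rho$. We omit the subscript $\rho$ when $\rho=\one$.

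\begin{lemma}\label{l:schur}
Suppose $\rho$ satisfies \eqref{e:first} and $\partial_yr_\rho(y_0,\mu_0)$ is invertible. Then $f_\rho$ and $f$ have the same value and gradient at $\mu_0$, and
\begin{gather}
S_\rho=\begin{bmatrix}G_\rho&-J_\rho^T\\-J_\rho&0\end{bmatrix},\qquad H_\rho=G_\rho+\tau J_\rho^TJ_\rho,\label{e:H}\\
S_\rho-S=T^TET-R^T(M_{vv}+E_{vv})^{-1}R,\label{e:err}
\end{gather}
where $J_\rho$ is the Jacobian of $c_\rho(y_\rho(\mu),\mu)$ at $\mu_0$. If \eqref{e:dual} also holds, then $J_\rho=J$.
\end{lemma}
\begin{proof}
By the choice of $y_0$ and $z_0$, $\sum_e\partial_v\Lc_e(w_0)=0$. Hence \eqref{e:first} gives $\partial_v\Lc_\rho(w_0)=0$. It also gives $c_\rho(y_0,\mu_0)=\bar c:=c(y_0,\mu_0)$. By the implicit function theorem, $\partial_v\Lc_\rho=0$ has a local solution $v(\xi)$, whose state component is $y_\rho(\mu)$. The function
\[
\psi_\rho(\mu,\sigma)=\Lc_\rho(v(\xi),\xi)=(j_\rho-\sigma^Tc_\rho)(y_\rho(\mu),\mu)
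\]
has value $\Lc_\rho(w_0)$, derivative $\partial_\xi\Lc_\rho(w_0)$, and Hessian $S_\rho$ at $(\mu_0,\sigma_0)$. It is affine in $\sigma$, which gives the form of $S_\rho$. The claims on $f_\rho$ and $H_\rho$ follow from \eqref{e:first} and
\[
f_\rho(\mu)=\psi_\rho(\mu,\sigma_0)+\frac\tau2|c_\rho(y_\rho(\mu),\mu)-\bar c|^2-\frac\tau2|\bar c|^2 .
\]
The substitution $v\mapsto v-M_{vv}^{-1}M_{v\xi}\xi$ preserves Schur complements and transforms $M_\rho$ into
\[
\begin{bmatrix}M_{vv}+E_{vv}&R\\R^T&S+T^TET\end{bmatrix},
\]
which proves \eqref{e:err}. By \eqref{e:inv}, the $(y,z,\mu,\sigma)$ blocks of $T_2$ are $(0,-Z,0,I)$. Since each $\Lc_e$ is affine in $(z,\sigma)$, condition \eqref{e:dual} says that $ET_2=0$. Then \eqref{e:err} gives $J_\rho=J$.
\end{proof}

The next lemma is a variant of the sparsification theorems in \cite{RR,JRT,LWZ}. We need two accuracies at once and a constant near one in front of the number of equations, so we include a proof.

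\begin{lemma}\label{l:sparse}
Let $\gamma\in(0,1/2]$. For $i=1,2$, let $\eps_i\in(0,1]$ and let $M^i_e,P^i_e$ be symmetric matrices of order $D_i$ with $-P^i_e\preceq M^i_e\preceq P^i_e$ and $\sum_eP^i_e\preceq I$. Any $K$ homogeneous linear equations in $\rho-\one$ have a solution $\rho\ge0$ with $\norm{\sum_e(\rho_e-1)M^i_e}\le\eps_i$ for $i=1,2$ and at most
\[
\bar s=\max\big\{K/(1-\gamma),\ C_\gamma D_1/\eps_1^2,\ C_\gamma D_2/\eps_2^2\big\}
\]
nonzero entries. The constant $C_\gamma$ depends only on $\gamma$.
\end{lemma}
\begin{proof}See \ref{a:sparse}.\end{proof}

\section{Element counts for hyperreduced augmented Lagrangian models}\label{s:count}
In this section, we state the matching bounds (Section~\ref{s:thm}) and construct the two systems behind the lower bounds (Section~\ref{s:hard}).

\subsection{Matching upper and lower bounds}\label{s:thm}
We begin with the count for an exact gradient, which involves neither $m$ nor $\tau$.

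\begin{proposition}\label{p:grad}
Under (A1) and (A2), some rule with at most $C_\Lambda(n+d)$ elements reproduces $f(\mu_0)$ and $\nabla f(\mu_0)$ and has $\norm{H_\rho}\le C_\Lambda\tau$.
\end{proposition}
\begin{proof}See \ref{a:up}.\end{proof}

The Hessian is more expensive. For $k\ge1$ and $\delta\in(0,1]$, let
\[
\Psi(k,\delta)=d\min\{k,\delta^{-2}\}+n\min\{k,\delta^{-1}\}.
\]

\begin{theorem}\label{th:main}
Let $\Lambda\ge20$, $1\le m\le d/2$, $\tau\ge1$, and $0<\eps\le1$. There are an absolute constant $c_\star>0$ and a constant $C_\Lambda$ depending only on $\Lambda$ such that
\[
c_\star\big[\Psi(d,\eps)+\Psi(m,\eps/\sqrt\tau)\big]\le s_\Lambda(n,d,m,\tau,\eps)\le C_\Lambda\big[\Psi(d,\eps)+\Psi(m,\eps/\sqrt\tau)\big].
\]
The rules in the upper bound reproduce $f(\mu_0)$ and $\nabla f(\mu_0)$ and satisfy
\begin{equation}\label{e:equiv}
(1-\eps/3)H\preceq H_\rho\preceq(1+\eps/3)H .
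\end{equation}
The lower bound already holds for linear state equations, quadratic objectives, linearly independent linear side constraints, and an exact ROM.
\end{theorem}
\begin{proof}See \ref{a:up} and \ref{a:low}.\end{proof}

\begin{theorem}\label{th:unif}
Let $\Lambda\ge20$, $3\le m\le d/2$, and $0<\eps\le1$.
\begin{enumerate}[label=(\alph*)]
\item For all $\gamma\in(0,1/2]$ and $\tau\ge1$,
\[
s_\Lambda(n,d,m,\tau,\eps)\le\frac{m(n+d)}{1-\gamma}+C_{\Lambda,\gamma}\frac{n+d}{\eps^2}.
\]
\item There is one problem that satisfies Assumption~\ref{as} for every $\tau\ge1$ and has the following property. It consists of an element $0$ and $m(n+d)-2m^2-2n$ other elements, and every rule that discards a fraction $\varphi>0$ of the latter has
\[
\kappa(\rho)\ge\Big(\frac{2\varphi}{5m}\Big)^2\tau .
\]
\end{enumerate}
Consequently, for fixed $\Lambda$ and $\eps$, $\sup_{\tau\ge1}s_\Lambda=(1+o(1))\,m(n+d)$ as $m\to\infty$ and $m/(n+d)\to0$.
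\end{theorem}
\begin{proof}See \ref{a:up} and \ref{a:low}.\end{proof}

\begin{remark}
The term $d\min\{d,\eps^{-2}\}$ is the familiar cost of spectral sparsification. The penalty enters because \eqref{e:H} requires the constraint Jacobian to accuracy $\delta=\eps/\sqrt\tau$. The first term of \eqref{e:err} has order $d+m$, whatever the size of the basis. The second is quadratic in $E$. This is why $n$ is multiplied only by $1/\delta$. A similar balance of first- and second-order errors underlies resistance sparsifiers \cite{Chu}.
\end{remark}

\begin{remark}\label{r:scope}
The lower bounds concern models obtained by reweighting alone and accuracy in all design directions. They do not apply to a rule tailored to one known step, to a model with an added correction such as $(J-J_\rho)(\mu-\mu_0)$, or to state-dependent weights \cite{HAR}.
\end{remark}

\subsection{Two systems that resist hyperreduction}\label{s:hard}
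A \emph{response system} with $p$ inputs and $k$ outputs consists of an element $0$ and finitely many other elements. Each carries linear maps $r_e:\R^n\times\R^p\to\R^n$ and $q_e:\R^n\times\R^p\to\R^k$, and $\partial_y\sum_er_e=I$. If $\partial_yr_\rho$ is invertible, eliminating $y$ from $r_\rho(y,x)=0$ gives $\sum_e\rho_eq_e(y,x)=X(\rho)x$. The response matrix $X(\rho)$ is positively homogeneous of degree one in $\rho$. We call the system \emph{bounded} if $\norm{X(\one)}\le3$ and there are quadratic forms $\pi_e$ with
\[
|z^Tr_e(y,x)+\sigma^Tq_e(y,x)|\le\pi_e(y,x,z,\sigma),\qquad\sum_e\pi_e\le2\,|(y,x,z,\sigma)|^2 .
\]
In the next two lemmas, $\rho$ is admissible, $\rho_0=1$, and $\norm{X(\rho)-X(\one)}\le\delta$. The number of retained elements other than element $0$ is $s$.

\paragraph{The averaging system}
Let $r_0=y$ and $q_0=0$. For $1\le i\le k$ and $1\le l\le p$, element $(i,l)$ has zero residual and contributes $x_l/\sqrt{kp}$ to output $i$. Then $X(\rho)_{il}=\rho_{il}/\sqrt{kp}$ and $\norm{X(\one)}=1$. The system is bounded: the forms $\pi_0=(|y|^2+|z|^2)/2$ and $\pi_{il}=\sigma_i^2/(2p)+x_l^2/(2k)$ sum to $\frac12|(y,x,z,\sigma)|^2$. The following is the usual trace argument for a complete bipartite graph.

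\begin{lemma}\label{l:avg}
If $\delta\le1/2$, then $s\ge\frac p{16}\min\{k,\delta^{-2}\}$. If a fraction $\varphi$ of the $kp$ elements is discarded, then $\delta^2\ge\varphi/k$.
\end{lemma}
\begin{proof}
Testing with constant unit vectors shows that the entries of $X(\rho)$ sum to at least $(1-\delta)\sqrt{kp}$. Also $\norm{X(\rho)-X(\one)}_F\le\sqrt k\,\delta$. By the Cauchy--Schwarz inequality,
\[
(1-\delta)\sqrt{kp}\le\sqrt s\,\norm{X(\rho)}_F\le\sqrt s\,(1+\sqrt k\,\delta),
\]
which gives the first claim. The discarded elements contribute $\varphi$ to $\norm{X(\rho)-X(\one)}_F^2$, which gives the second.
\end{proof}

\paragraph{The truss}
Take $n$ segments in series, each made of $h$ parallel bars. The state $y_l$ is the scaled elongation of segment $l$. The input is $x=(\beta,\omega,\zeta)\in\R^h\times\R\times\R$. Here $\beta_i$ is a thermal strain in the $i$th bar of every segment, $\omega$ is a tip load, and $\zeta$ probes the amount of material. The energies of element $0$ and of bar $(l,i)$ are
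\[
U_0=-\frac{\omega}{\sqrt n}\sum_ly_l,\qquad
U_{li}=\frac12\Big(\frac{y_l}{\sqrt h}-\frac{\beta_i}{\sqrt n}\Big)^2+\frac{\zeta^2}{2nh}.
\]
We set $(r_e,q_e)=(\nabla_yU_e,\nabla_xU_e)$, so $k=p=h+2$. Minimizing the total energy over $y$ gives
\begin{equation}\label{e:X1}
x^TX(\one)x=|\beta|^2+\zeta^2-\Big(\omega+h^{-1/2}\sum_i\beta_i\Big)^2,
\end{equation}
so $\norm{X(\one)}\le2$. The system is bounded. Indeed, take $\pi_0=\frac12|(y,x,z,\sigma)|^2$ and $\pi_{li}=U_{li}(y,x)+U_{li}(z,\sigma)$. Since $\sum_{l,i}U_{li}(y,x)\le|(y,x)|^2$, these forms sum to at most $\frac32|(y,x,z,\sigma)|^2$.

\begin{lemma}\label{l:truss}
For the truss, $s\ge\dfrac{nh}{(1+\delta)(1+2h\delta)}$. In particular, $s\ge\frac n5\min\{h,\delta^{-1}\}$ if $\delta\le1/2$.
\end{lemma}
\begin{proof}
Let $s_l$ be the number of retained bars in segment $l$, and let $a_l=\frac1h\sum_i\rho_{li}$. Since $\partial_yr_\rho=\diag(a_l)$ is invertible, $a_l>0$. Eliminating $y$ gives the diagonal entries of $X=X(\rho)$:
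\[
X_{\zeta\zeta}=\frac1n\sum_la_l,\qquad X_{\omega\omega}=-\frac1n\sum_l\frac1{a_l},\qquad
X_{\beta_i\beta_i}=\frac1n\sum_l\Big(\rho_{li}-\frac{\rho_{li}^2}{ha_l}\Big).
\]
By \eqref{e:X1}, they are within $\delta$ of $1$, $-1$, and $1-1/h$, respectively. The Cauchy--Schwarz inequality gives $\sum_i\rho_{li}^2\ge h^2a_l^2/s_l$. Therefore
\[
\frac1n\sum_l\frac{a_l}{s_l}\le X_{\zeta\zeta}-\frac1h\sum_iX_{\beta_i\beta_i}\le\frac1h+2\delta,\qquad\frac1n\sum_l\frac1{a_l}\le1+\delta .
\]
H\"older's inequality now yields
\[
1\le\Big(\frac1n\sum_l\frac{a_l}{s_l}\Big)\Big(\frac1n\sum_l\frac1{a_l}\Big)\Big(\frac1n\sum_ls_l\Big)\le\Big(\frac1h+2\delta\Big)(1+\delta)\frac sn .\qedhere
\]
\end{proof}

\begin{remark}
The proof uses only three scalar outputs: $X_{\zeta\zeta}$, $X_{\omega\omega}$, and $\sum_iX_{\beta_i\beta_i}$. Matching them exactly requires all $nh$ bars. Once the state is eliminated, the number of outputs no longer bounds the size of a rule. This is what defeats nonlinear training.
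\end{remark}

\section{Trust-region iterations on a problem with one side constraint}\label{s:ex}
In this section, we show that an inaccurate constraint Jacobian slows the method of \cite[Algorithm 3]{WZ} itself. At each center $\mu_k$, that method retrains its rule with the linear program of Section~\ref{s:train}. It minimizes the second-order Taylor polynomial of $f_\rho$ over the part of the box with $\norm{\mu-\mu_k}_\infty\le\Delta_k$, where $\Delta_k\le\Delta_{\max}$. It accepts the step if the decrease in $f$ is at least $\eta\in(0,1)$ times the predicted decrease. This test costs one HDM solve.

Let $\delta\in(0,1/2]$ be the \texttt{rs} tolerance and let $L=18/(\eta\delta)$. Our problem has one state $y$, the design $\mu=(\alpha,\beta)$ in the box $\norm{\mu}_\infty\le1+\Delta_{\max}$, and nine elements $0,1\pm,\dots,4\pm$. The nonzero contributions are
\[
r_0=y-1,\quad c_0=\alpha-y+1,\quad j_0=\tfrac12\beta^2,\qquad
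r_{1\pm}=\mp\beta,\quad r_{2\pm}=\pm L,\quad j_{3\pm}=\pm L\beta,\quad j_{4\pm}=\pm L .
\]
Element $1+$ has volume two and the others have volume one. The state is $y=1$, so the on-the-fly basis spans the state space and the ROM is exact. With $\theta=0$,
\[
f(\alpha,\beta)=\tfrac12\beta^2+\tfrac\tau2\alpha^2 .
\]
The elements do not depend on $\tau$.

\begin{theorem}\label{th:iter}
Start from $(\alpha_0,\beta_0)=(0,1)$ and solve the trust-region subproblems exactly. Let the \texttt{dv} tolerance be at most one, let the \texttt{lq} tolerance be arbitrary, and set the six tolerances required by the convergence theory to zero. Then, for every $\tau\ge1$, every choice of radii, and every choice of optimal EQP weights,
\[
\beta_k\ge\tfrac12\qquad\text{for all }k\le\eta\,\delta^2\tau/8 .
\]
Suppose instead that the rows \texttt{dcy} and $\mathtt{dc}\mu$ are replaced by \eqref{e:dual}, and that, as in \cite{WZ}, the radius is not reduced after an exactly predicted step. Then the minimizer is reached within $\lceil1/\Delta_0\rceil$ iterations for every $\tau\ge1$.
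\end{theorem}
\begin{proof}See \ref{a:iter}.\end{proof}

Every model in this example has the exact gradient. The example is consistent with the convergence theorem of \cite{WZ}, and shows that it cannot be supplemented by an iteration bound that is uniform in $\tau$.

\section{Conclusion}
Under Assumption~\ref{as} and for $m\le d/2$, we determined the worst-case size of a nonnegative rule that preserves the Hessian of an AL subproblem. An exact gradient costs $O(n+d)$ elements. A Hessian that is accurate for large penalties costs about $n+d$ elements per side constraint, and no training procedure avoids this.

The analysis also suggests a change to the training problem. The rows \eqref{e:first} and \eqref{e:dual} make the term $\tau J^TJ$ exact whenever the hyperreduced state Jacobian is invertible, without the $nd$ sensitivity rows. We have not tested this change numerically, and our upper bounds are existence results that use second derivatives of the elements. Efficient training at these sizes, and the joint choice of basis and rule, are natural next questions.

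\appendix
\section{Proof of the sparsification lemma}\label{a:sparse}
The barrier, the trace estimate, and the repeated partial coloring below come from \cite{BSS,RR,PV,LWZ}. We replace the walk in \cite{PV,LWZ} by a single minimization.

\begin{proof}[Proof of Lemma~\ref{l:sparse}]
Let $N^{i\pm}_e=(P^i_e\pm M^i_e)/2\succeq0$, and define matrices of order $n_i=4D_i$ by
\[
B^i_e=\diag(N^{i+}_e,N^{i-}_e,-N^{i+}_e,-N^{i-}_e),\qquad\bar B^i_e=\diag(N^{i+}_e,N^{i-}_e,N^{i+}_e,N^{i-}_e).
\]
Then $\sum_e\bar B^i_e\preceq I$, and for every vector $x$,
\begin{equation}\label{e:B}
\lambda_{\max}\Big(\sum_ex_eB^i_e\Big)=\Big\|\sum_ex_eB^i_e\Big\|=\Big\|\sum_ex_e\bar B^i_e\Big\|\ge\frac12\Big\|\sum_ex_eM^i_e\Big\| .
\end{equation}

\emph{One reduction step.} Suppose $\rho\ge0$ solves the equations, has $s>\bar s$ nonzero entries, and satisfies $\sum_e\rho_e\bar B^i_e\preceq2I$. Index $\R^s$ by the support of $\rho$. Let $V$ be the subspace of all $x$ for which $(\rho_e(1+x_e))_e$ solves the equations. Its codimension is at most $K\le(1-\gamma)s$. Put $B^i(x)=\sum_ex_e\rho_eB^i_e$ and $\Gamma=8192/\gamma^3$. Minimize
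\[
F(x,t)=\sum_{i=1}^2\sqrt{\frac s{n_i}}\Big[t_i+\frac1s\tr\big(t_iI-B^i(x)\big)^{-1}\Big]-\frac\Gamma s|x|^2
\]
over $x\in V\cap[-1,1]^s$ and $t_i>\norm{B^i(x)}$. By \eqref{e:B}, $F\to\infty$ as $t_i-\norm{B^i(x)}$ tends to $0$ or $\infty$, so a minimizer $(x,t)$ exists. Since $F=4$ at $x=0$, $t_i=\sqrt{n_i/s}$, the minimizer satisfies
\begin{equation}\label{e:step}
\norm{B^i(x)}\le(4+\Gamma)\sqrt{n_i/s}.
\end{equation}

We claim that at least $\gamma s/4$ entries of $x$ equal $\pm1$. Let $Y_i=s^{-1/2}(t_iI-B^i(x))^{-1}\succ0$. Stationarity in $t_i$ gives $\tr Y_i^2=1$, and hence $\tr Y_i\le\sqrt{n_i}$. The second derivative of $F$ with respect to $x$ in a direction $h$ is $Q(h)-2\Gamma|h|^2/s$, where
\[
Q(h)=\sum_i\frac{2s}{\sqrt{n_i}}\tr\big(Y_i^2B^i(h)Y_iB^i(h)\big)=\sum_i\frac{2s}{\sqrt{n_i}}\big\|Y_iB^i(h)Y_i^{1/2}\big\|_F^2\ge0 .
\]
The matrix $Y_i$ is block diagonal, so the signs in $B_e^i$ cancel in the diagonal entries of $Q$. Since $\tr(PP')\le\tr P\,\tr P'$ for $P,P'\succeq0$, these entries satisfy
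\[
Q_{ee}\le2s\sum_iu^i_ev^i_e,\qquad u^i_e=\rho_e\tr(Y_i^2\bar B^i_e),\quad v^i_e=\rho_en_i^{-1/2}\tr(Y_i\bar B^i_e).
\]
Each of these four nonnegative sequences sums to at most $2$. So outside a set of at most $\gamma s/4$ indices, all four are at most $32/(\gamma s)$, and $Q_{ee}\le4096/(\gamma^2s)$.

Suppose the claim fails. Remove the exceptional indices and those with $|x_e|=1$. The vectors of $V$ supported on the remaining indices form a subspace of dimension at least $\gamma s/2$. The trace of $Q$ on this subspace is at most $4096/\gamma^2$. It therefore contains a unit vector $h$ with $Q(h)\le\Gamma/s$. Both $\pm h$ are feasible directions and the second derivative of $F$ along them is negative. This contradicts minimality and proves the claim.

Replacing $x$ by $-x$ if necessary preserves \eqref{e:step} and makes at least $\gamma s/8$ entries equal to $-1$. The weights $\rho_e(1+x_e)$ are nonnegative, solve the equations, and have at most $(1-\gamma/8)s$ nonzero entries.

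\emph{Iteration.} Start from $\rho=\one$ and repeat the step while the support exceeds $\bar s$. The supports decrease geometrically, so by \eqref{e:step}, after any number of steps,
\[
\Big\|\sum_e(\rho_e-1)B^i_e\Big\|\le(4+\Gamma)\sqrt{\frac{n_i}{\bar s}}\sum_{l\ge0}\Big(1-\frac\gamma8\Big)^{l/2}\le\frac{16(4+\Gamma)}\gamma\sqrt{\frac{n_i}{\bar s}}\le\frac{\eps_i}2,
\]
where we take $C_\gamma=(64(4+\Gamma)/\gamma)^2$. By \eqref{e:B}, this maintains $\sum_e\rho_e\bar B^i_e\preceq2I$ and gives the required accuracy at termination.
\end{proof}

\section{Proof of the upper bounds}\label{a:up}
In this appendix, $C$ denotes constants that depend only on $\Lambda$. By (A1), (A2), and \eqref{e:inv},
\[
\norm M\le\Lambda,\qquad\norm{M_{vv}^{-1}}\le2\Lambda^3,\qquad\norm T\le3\Lambda^4,\qquad\norm S=\norm{T^TMT}\le9\Lambda^9 .
\]
We apply Lemma~\ref{l:sparse} to $M_e/\Lambda$, of order $D\le2(n+d)$, and to $T^TM_eT/(9\Lambda^9)$, of order $d+m\le2d$. We always impose
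\begin{equation}\label{e:base}
\eqref{e:first}\qquad\text{and}\qquad\norm E\le1/(4\Lambda^3).
\end{equation}
Then $\norm{(M_{vv}+E_{vv})^{-1}}\le4\Lambda^3$. In particular, $\partial_yr_\rho(y_0,\mu_0)$ is invertible and Lemma~\ref{l:schur} applies.

\begin{proof}[Proof of Proposition~\ref{p:grad}]
With $\gamma=1/2$, condition \eqref{e:base} can be met with $C(n+d)$ elements. Equation \eqref{e:err} gives $\norm{S_\rho}\le C$, and \eqref{e:H} gives $\norm{H_\rho}\le C\tau$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $a\in(0,1]$ be a constant to be fixed. Set $(k_1,\delta_1)=(d,a\eps)$ and $(k_2,\delta_2)=(m,a\eps/\sqrt\tau)$. In addition to \eqref{e:base}, impose the following for $i=1,2$.
\begin{itemize}
\item If $k_i\le\delta_i^{-2}$, impose the $k_id$ equations $T_i^TET_1=0$. Otherwise require $\norm{T^TET}\le\delta_i$.
\item If $k_i\le\delta_i^{-1}$, impose the $2nk_i$ equations $R_i=0$. Otherwise require $\norm E\le\sqrt{\delta_i}$.
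\end{itemize}
Apply Lemma~\ref{l:sparse} with $\gamma=1/2$ and the strictest accuracy required of each family. The first item contributes at most $Cd\min\{k_i,\delta_i^{-2}\}$ elements and the second at most $C(n+d)\min\{k_i,\delta_i^{-1}\}$. Both are at most $C\Psi(k_i,\delta_i)$, as is the cost of \eqref{e:base}. Since $\Psi(k,a\delta)\le a^{-2}\Psi(k,\delta)$, the rule has the stated size.

The $(i,1)$ block of \eqref{e:err} is $T_i^TET_1-R_i^T(M_{vv}+E_{vv})^{-1}R_1$. Each term is zero or has norm at most $C\delta_i$. Hence
\begin{equation}\label{e:GJ}
\norm{G_\rho-G}\le Ca\eps,\qquad\sqrt\tau\,\norm{J_\rho-J}\le Ca\eps .
\end{equation}
Let $x^THx=1$. Then $|x|^2\le\Lambda$ by (A3), and $\tau|Jx|^2=1-x^TGx\le C$. By \eqref{e:H},
\[
|x^T(H_\rho-H)x|\le\norm{G_\rho-G}|x|^2+2\tau|Jx|\,|(J_\rho-J)x|+\tau|(J_\rho-J)x|^2\le Ca\eps .
\]
A sufficiently small $a=a(\Lambda)$ gives \eqref{e:equiv}. Finally, $\kappa(\rho)\le(1+\eps/3)/(1-\eps/3)\le1+\eps$.
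\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unif}(a)]
Impose \eqref{e:base}, \eqref{e:dual}, and $\norm E\le a\eps$. There are $K=m(n+d)+D+1$ equations, so Lemma~\ref{l:sparse} gives the stated size. Lemma~\ref{l:schur} gives $J_\rho=J$ and $\norm{G_\rho-G}\le Ca\eps$. Thus \eqref{e:GJ} holds, and we conclude as above.
\end{proof}

\section{Proof of the lower bounds}\label{a:low}
We first embed a response system in the constraints or in the objective.

\begin{lemma}\label{l:embed}
Consider a bounded response system with $p$ inputs and $k$ outputs. In each case below, there is a problem of the type stated in Theorem~\ref{th:main}, with the same elements and independent of $\tau$, that satisfies Assumption~\ref{as} with $\Lambda=20$. Every rule with $\kappa=\kappa(\rho)<\infty$ has $\rho_0>0$, and $\delta=\norm{X(\rho/\rho_0)-X(\one)}$ obeys the stated bound.
\begin{enumerate}[label=(\roman*)]
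\item If $k\le m$ and $p\le d-m$, then $4\tau\delta^2\le(\kappa-1)^2/\kappa$.
\item If $k+p\le d-m$, then $\delta\le7(\kappa-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the residual of the response system, the identity basis, $\mu_0=0$, and $\theta=0$. Then $A=I$. In both cases $w_0=0$ and $\Lc_e(w)=\frac12w^TM_ew$. All terms below that are not sums over $e$ are assigned to element $0$. Write $X=X(\one)$ and $X'=X(\rho/\rho_0)$.

(i) Let $\mu=(\alpha,x,\nu,\nu')\in\R^k\times\R^p\times\R^{m-k}\times\R^{d-m-p}$ and
\[
j=\tfrac12(|x|^2+|\nu'|^2),\qquad c=\Big(\alpha-\sum_eq_e,\ \nu\Big).
\]
The $|\Lc_e|$ are dominated by quadratic forms with sum at most $(2+\frac12+\frac12)|w|^2$, so (A1) holds. The inequality $|\alpha|^2\le2|\alpha-Xx|^2+18|x|^2$ gives $H\succeq I/19$. If $\rho_0=0$, then $f_\rho$ does not depend on $\alpha$ and $\kappa=\infty$. Otherwise
\[
2f_\rho=\rho_0(|x|^2+|\nu'|^2)+\tau\rho_0^2(|\alpha-X'x|^2+|\nu|^2).
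\]
Choose unit vectors $\hat x,\hat u$ with $(X'-X)\hat x=\delta\hat u$. Consider the plane $x=t_1\hat x$, $\alpha=t_1X\hat x+t_2\hat u/\sqrt\tau$, $\nu=0$, $\nu'=0$. On it,
\[
2f=t_1^2+t_2^2,\qquad2f_\rho=\rho_0t_1^2+\rho_0^2(t_2-\sqrt\tau\,\delta\,t_1)^2 .
\]
The second form has determinant $\rho_0^3$ and trace $\rho_0+\rho_0^2(1+\tau\delta^2)$. Its condition number $\kappa'\le\kappa$ therefore satisfies
\[
\frac{(\kappa'+1)^2}{\kappa'}=\frac{(\rho_0+\rho_0^2(1+\tau\delta^2))^2}{\rho_0^3}\ge4(1+\tau\delta^2).
\]
Subtract $4$ and use that $(\kappa-1)^2/\kappa$ increases on $[1,\infty)$.

(ii) Let $\mu=(\alpha,x,\nu,\nu')\in\R^k\times\R^p\times\R^m\times\R^{d-m-k-p}$ and
\[
j=2|\mu|^2+\alpha^T\sum_eq_e,\qquad c=\nu .
\]
The $|\Lc_e|$ are dominated by quadratic forms with sum at most $(2+2+\frac12)|w|^2$, so (A1) holds. On the $(\alpha,x)$ variables,
\[
H=\begin{bmatrix}4I&X\\X^T&4I\end{bmatrix},\qquad H_\rho=\rho_0\begin{bmatrix}4I&X'\\X'^T&4I\end{bmatrix}.
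\]
The first matrix has eigenvalues in $[1,7]$, and the remaining block of $H$ is at least $4I$. This gives (A3). If $\rho_0=0$, the $\alpha\alpha$ block of $H_\rho$ vanishes and $\kappa=\infty$. Otherwise, vectors with only an $\alpha$ component have generalized Rayleigh quotient $\rho_0$. Hence $\kappa^{-1}H\preceq H_\rho/\rho_0\preceq\kappa H$, which gives $\delta\le7(\kappa-1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
It suffices to bound $s_\Lambda$ below by a multiple of each of the four terms. Let $\kappa(\rho)\le1+\eps$.

In case (i) of Lemma~\ref{l:embed}, $\delta\le\eps/(2\sqrt\tau)\le1/2$. The averaging system with $k=m$ and $p=d-m\ge d/2$ gives
\[
s_\Lambda\ge\frac d{32}\min\{m,\tau/\eps^2\}.
\]
If $m\ge3$, the truss with $h=m-2\ge m/3$ gives
\[
s_\Lambda\ge\frac n{15}\min\{m,\sqrt\tau/\eps\}.
\]
If $m\le2$, take $k=p=1$, $r_0=0$, all $q_e=0$, and $n$ further elements, the $l$th of which contributes $y_l$ to the $l$th residual. This system is bounded, and an admissible rule retains all $n$ of these elements. The last bound therefore holds again. Thus $s_\Lambda\ge\Psi(m,\eps/\sqrt\tau)/47\ge(n+d)/47$.

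If $\eps>1/14$ or $d<12$, then $\Psi(d,\eps)\le196(n+d)$ and we are done. Otherwise use case (ii) with $k=p=\lfloor d/4\rfloor\ge\max\{3,d/6\}$. Here $\delta\le7\eps\le1/2$. The averaging system, and the truss with $h=k-2\ge d/18$, give
\[
s_\Lambda\ge\frac d{96}\min\Big\{\frac d6,\frac1{49\eps^2}\Big\},\qquad s_\Lambda\ge\frac n5\min\Big\{\frac d{18},\frac1{7\eps}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unif}(b)]
Take the truss with $h=m-2$. Add the elements $(i,l)$ of the averaging system with $d-2m$ new inputs, acting on the same $m$ outputs. The response matrix consists of the two response matrices side by side. Its norm at $\rho=\one$ is at most $3$, and the forms $\pi_e$ sum to at most $(\frac32+\frac12)|(y,x,z,\sigma)|^2$. So the system is bounded. It has $d-m$ inputs and $n(m-2)+m(d-2m)$ elements besides element $0$, as stated. Apply Lemma~\ref{l:embed}(i) to a rule with $\kappa<\infty$.

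One of the two groups loses at least a fraction $\varphi$ of its elements. If it is the averaging group, then $\delta\ge\sqrt{\varphi/m}$ by Lemma~\ref{l:avg}. If it is the truss and $\delta\le1$, then Lemma~\ref{l:truss} gives
\[
1+\varphi\le(1-\varphi)^{-1}\le(1+\delta)(1+2h\delta)\le1+5m\delta .
\]
In every case $\delta\ge\varphi/(5m)$, and $\kappa\ge(\kappa-1)^2/\kappa\ge4\tau\delta^2$ proves (b). For large $\tau$, a rule with $\kappa\le1+\eps$ can therefore discard no element. Together with (a) for arbitrarily small $\gamma$, this gives the asymptotic formula.
\end{proof}

\begin{remark}
In these linear examples the solutions span few dimensions. To make the snapshots span all of $\R^n$, replace $y_l$ by $y_l-\alpha_1^{l+2}$ in every element function. This changes neither the matrices $M_e$ nor any function $f_\rho$, so the bounds persist.
\end{remark}

\section{Proof of the iteration bound}\label{a:iter}
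\begin{proof}[Proof of Theorem~\ref{th:iter}]
Accepted steps decrease $f$, so $|\alpha_k|,|\beta_k|\le1$ and the box never cuts the trust region. Put $g=\tau\delta^2$ and $a_k=\alpha_k/\delta$. We prove by induction that
\begin{equation}\label{e:ind}
|a_k|\le\frac4{\eta g},\qquad|\beta_{k+1}-\beta_k|\le\frac4{\eta g}.
\end{equation}
The second inequality implies the first claim of the theorem. We have $a_0=0$. Assume the first inequality at step $k$ and drop the index. Then $\tau|\alpha|\le4/(\eta\delta)$.

\emph{The weights.} Let $b_i=\rho_{i+}-\rho_{i-}$. Let $B$ be the total weight of the elements $2\pm,3\pm,4\pm$, and let $V$ be the weighted volume. The adjoint is $-\tau\alpha$ and the sensitivity is zero. The training constraints are equivalent to
\[
\rho_0=1,\quad Lb_2=\beta b_1,\quad Lb_3=\tau\alpha b_1,\quad L|\beta b_3+b_4|\le\delta_{\mathtt{lq}},\quad|b_1|\le\delta,\quad|V-10|\le\delta_{\mathtt{dv}} .
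\]
From $V=1+2\rho_{1+}+\rho_{1-}+B$ we obtain
\begin{equation}\label{e:lp}
3\rho_{1+}=V-1+b_1-B,\qquad3\rho_{1-}=V-1-2b_1-B,\qquad3\sum_e\rho_e=2V+1+B-b_1 .
\end{equation}
Consider an optimal rule. The rule with the same $V$ and $B=b_1=0$ is feasible, so $B\le b_1$. Suppose $h=\delta-b_1>0$. Change $(b_1,b_2,b_3,b_4)$ by $h(1,\beta/L,\tau\alpha/L,-\beta\tau\alpha/L)$. In each of the last three pairs, do so by increasing one weight. Then $B$ grows by at most $h(1+2\tau|\alpha|)/L\le h/2$, and remains at most $\delta$. Keep $V\ge9$ fixed and define $\rho_{1\pm}$ by \eqref{e:lp}; both are positive. The new rule is feasible and has a smaller objective, a contradiction. Hence $b_1=\delta$.

\emph{The step.} Write the step as $(\delta x,t)$. The hyperreduced state changes by $\delta t$, and $Lb_3=\tau\alpha\delta=ga$. The change in $f_\rho$, which is quadratic, is
\[
gax+\beta t+\tfrac12t^2+\tfrac g2(x-t)^2,\qquad|x|\le\Delta/\delta,\quad|t|\le\Delta .
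\]
For given $t$, the optimal $x$ is the projection of $t-a$ onto $[-\Delta/\delta,\Delta/\delta]$. So the new value $a_+=a+x$ lies between $a$ and $t$. A rejected step changes nothing, so assume the step is accepted.

If $\Delta<|a|$, then $|t|\le|a|$ and $|a_+|\le|a|$, and the induction step is complete. If $\Delta\ge|a|$, then $|t-a|\le2\Delta\le\Delta/\delta$, so $a_+=t$. The step $(x,t)=(-a,0)$ is feasible, so the predicted decrease is at least $ga^2/2$. Acceptance implies
\[
(\beta+t)^2+gt^2\le\beta^2+(1-\eta)ga^2 .
\]
Since $|\beta|\le1$, we get $gt^2-2|t|\le(1-\eta)ga^2$. Therefore
\[
|a_+|=|t|\le\frac2g+\sqrt{1-\eta}\,|a|\le\frac2g+\Big(1-\frac\eta2\Big)\frac4{\eta g}=\frac4{\eta g},
\]
which proves \eqref{e:ind}.

\emph{Dual-weighted rows.} Here $Z=-1$, so \eqref{e:dual} matches the derivatives of $c+r$. This forces $\rho_0=1$ and $b_1=0$. The rows \texttt{rp} and \texttt{lga} then give $b_2=b_3=0$, so $f_\rho-f$ is constant. Each step is $(0,-\min\{\Delta_k,\beta_k\})$ and is predicted exactly. The radius never decreases, and the second claim follows.
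\end{proof}

\end{document}
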